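# The Asymptotically Optimal Noise for Last-Iterate DP-SGD on Smooth Convex Losses: A Hyperbolic Tangent Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Differentially private stochastic gradient descent (DP-SGD) is almost always run with Gaussian noise. We determine how much variance the best noise can save. We consider convex losses with gradients of norm at most $\Delta$, a constant step size that makes every batch update nonexpansive, Poisson sampling at rate $q$, and release of the last of $T$ iterates. The noise may have any data-independent joint law that is centered, uncorrelated across steps, and has mean square at most $d\sigma^2$ at each step in dimension $d$. For fixed $\varepsilon$, as $d\to\infty$, $\delta\to0$ and $q^2T\to\infty$ at arbitrary relative rates, the least variance that gives $(\varepsilon,\delta)$-DP on all such problems is
$$\sigma_*^2=(1+o(1))\;4d\,\tanh\!\Big(\frac{\ln(1/\delta)}{2d}\Big)\,\frac{q^2T\Delta^2}{\varepsilon^2}.$$
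This includes $\delta=0$, where the tanh equals one. Gaussian noise is therefore asymptotically optimal exactly when $\ln(1/\delta)=o(d)$. The optimum is attained by an explicit mixture of Gaussians with a secret variance schedule. The upper bound comes from a moments accountant that compares runs with different variances. The lower bound comes from the volume contraction caused by a Huber loss.

**INDEX TERMS** Differential privacy, optimal noise, Gaussian mechanism, moments accountant, privacy amplification by iteration, Harnack inequality.

## I. INTRODUCTION

DP-SGD protects training data by perturbing every gradient. With the Gaussian mechanism (GM) and the moments accountant (MA), the variance per coordinate in the large-noise regime is about $2\ln(1/\delta)\,q^2T\Delta^2/\varepsilon^2$ [1].

Li, Ren, Zhao and Yang [2] asked whether another distribution does better at the same mean square error. They studied the $p$-power exponential mechanisms ($p$EM), with densities proportional to $\exp(-\|x\|^p/\beta)$, and posed a variational problem for the best density. Their experiments showed gains that fade as the dimension or the number of iterations grows. The optimum and its dependence on the dimension were left open.

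### A. MOTIVATION

*What is the least mean square error per step that makes the trained model $(\varepsilon,\delta)$-DP, and which noise attains it?*

We keep the error criterion of [2] and change two things. First, we ask about the true privacy of the released model. MA protects the whole training transcript, which has $dT$ coordinates, whereas the model has only $d$. Second, we let the noise be dependent across steps, provided that it is uncorrelated. This class contains every independent centered noise, and its variance accumulates in the same way.

### B. BASIC IDEA

The $p$EM with $p=1$ is a Gaussian with a hidden random variance. An extreme output can then be explained by a larger variance, and this is why it gives pure DP.

We use one hidden number for a whole training run. To compare neighboring datasets, we match each run with a run on the other dataset whose hidden number is slightly larger. On the transcript, this change of variance would be paid for in all $dT$ coordinates. On the last iterate of a nonexpansive iteration, we show that the price is proportional to $d$ alone.

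### C. CHALLENGES AND CONTRIBUTIONS

There are two obstacles. Standard last-iterate accountants compare runs with equal noise, so they do not cover our comparison. Also, linear losses, which are the usual source of lower bounds, do not give the right constant. In the setting described in the abstract, our contributions are as follows.

1) We prove a Rényi bound between nonexpansive iterations with different variances (Theorem 2).

2) We construct the hidden-scale mechanism (HSM) and bound its privacy loss for every $d$, $T$ and $\delta$ (Theorem 1). For full batches and $\delta=0$, the bound is $\varepsilon=2(\sqrt d+1)\Delta\sqrt T/\sigma$. Theorem 3 treats subsampling.

3) We prove a lower bound for all uncorrelated noise (Theorem 4). The two bounds match for fixed $\varepsilon$ as $d\to\infty$, $\delta\to0$ and $q^2T\to\infty$. This gives our main result, the hyperbolic tangent law (Theorem 5).

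4) In the same limit, GM needs $t/\tanh t$ times the optimal variance, where $t=\ln(1/\delta)/(2d)$ (Theorem 6).

Sections II and III cover earlier work and preliminaries. Section IV presents the mechanism, and Section V establishes its optimality. Section VI evaluates the formulas, and Section VII concludes. Proofs are in the Appendix.

## II. RELATED WORK

### A. PRIVACY LOSS ACCOUNTANT

MA [1] and Rényi DP [3] add privacy losses over iterations. Feldman et al. [4] introduced amplification by iteration, which was sharpened in [5], [6]. We use their device of postponing a discrepancy until later noise absorbs it. Altschuler and Chewi [7] connect such arguments to Wang's dimension-free Harnack inequality [8]. Comparing two amounts of diffusion at a dimension-dependent price goes back to Li and Yau [9]. Theorem 2 combines these two kinds of comparison and allows nonlinear maps between the noise steps.

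### B. PURE DP AND NON-GAUSSIAN TRAINING

The closest earlier upper bound we know for $\delta=0$ is the purification method of Lin et al. [10]. On a bounded domain, they run GM with $\ln(1/\delta)$ equal to $d$ times a logarithmic factor and then randomize the output. Their method needs no convexity. In our setting, the logarithmic factor disappears and the leading constant is optimal. Privacy bounds for SGD with stable noise appear in [11], [12]. Linear losses are used as a heuristic for last-iterate privacy in [13].

### C. NOISE DISTRIBUTION DESIGN AND OPTIMAL MECHANISM

For one query, the $p$EM with $p=1$ is the Euclidean $K$-norm mechanism [14], [15]. Its approximate DP is studied in [16]. High-dimensional optimality of GM for one query is established in [17] for a restricted family, and in [18] for all additive noise at fixed small $\delta$. Noise for composed releases is optimized in [19], [20]. Randomizing a noise scale is the idea behind R²DP [21]. These works do not determine the optimal noise for the last iterate.

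Our lower bound draws on the volume arguments of [14] and on the Jacobian term familiar from objective perturbation [15].

## III. PRELIMINARIES

Norms are Euclidean. Throughout, $\varepsilon>0$, $\delta\in[0,1)$ and $L=\ln(1/\delta)\in(0,\infty]$. **Steps are numbered by a countdown** $k=T,\dots,1$. Thus $x_T$ is the fixed initial model and $x_0$ is the released model. We write $I_k=[(k-1)/T,\,k/T]$.

### A. MINI-BATCH SGD

Record $i$ has a differentiable convex loss $F_i:\mathbb R^d\to\mathbb R$ with $\|\nabla F_i\|\le\Delta$. Each record enters each batch $\mathcal B_k$ independently with probability $q$. The update is
$$x_{k-1}=\Pi\Big(x_k-\gamma\Big[\sum_{i\in\mathcal B_k}\nabla F_i(x_k)+Z_k\Big]\Big),\tag{1}$$
where $\Pi$ projects onto a closed convex set containing $x_T$, possibly $\mathbb R^d$. Any fixed batch normalization is absorbed into $\gamma$.

A dataset is *stable* if $x\mapsto x-\gamma\sum_{i\in\mathcal B}\nabla F_i(x)$ is nonexpansive for every subset $\mathcal B$ of it. This holds for $n$ records with $M$-smooth losses when $\gamma nM\le2$. After rescaling the iterates, we may take $\gamma=1$.

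A noise sequence is *admissible at level $\sigma$* if it is independent of the data and the batches, and
$$\mathbb EZ_k=0,\qquad \mathbb E\langle Z_j,Z_k\rangle=0\ \ (j\ne k),\qquad \mathbb E\|Z_k\|^2\le d\sigma^2 .$$

### B. DIFFERENTIAL PRIVACY

Write $P\approx_{\varepsilon,\delta}Q$ if every event $O$ satisfies $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$. Two datasets are neighbors if one is obtained from the other by adding a record.

**Definition 1.** A noise law *protects DP-SGD at $(\varepsilon,\delta)$* if the laws of $x_0$ satisfy $\approx_{\varepsilon,\delta}$ for all stable neighbors, all constraint sets and all initial points.

### C. MA FOR NONEXPANSIVE ITERATIONS

Let $D_\alpha$ be the Rényi divergence of order $\alpha\in(1,\infty]$. From now on $p=\alpha/(\alpha-1)$, with $p=1$ if $\alpha=\infty$. By Hölder duality, $D_\alpha(P\|Q)\le A$ if and only if
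$$(\mathbb E_Pf)^p\le e^A\,\mathbb E_Qf^p\quad\text{for all bounded } f\ge0.\tag{2}$$
It suffices to check continuous $f$. If (2) holds in both directions, then $P\approx_{\varepsilon,\delta}Q$ with $\varepsilon=A+L/(\alpha-1)$ [3]. For $\alpha=\infty$ it gives $P\approx_{A,0}Q$.

We study pairs of iterations from a common starting point,
$$X_{k-1}=\phi_k(X_k)+Z_k,\qquad X'_{k-1}=\phi'_k(X'_k)+Z'_k,$$
whose maps satisfy, for some *discrepancies* $s_k\ge0$,
$$\|\phi_k(x)-\phi'_k(y)\|\le\|x-y\|+s_k\quad\text{for all }x,y.\tag{3}$$
Given the batches, runs of (1) on stable neighbors have this form, up to the sign of the noise. Each projection is absorbed into the next map, and the last projection is post-processing. The discrepancy is $\Delta$ when the extra record is sampled and $0$ otherwise.

Adding the same vector to $\phi_k$ and $\phi'_k$ preserves (3). We may therefore condition on any independent noise common to both runs.

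A function $m\ge0$ on $[0,1]$ *covers* $s$ if $\int_0^{k/T}m\ge s_1+\dots+s_k$ for every $k$.

## IV. THE HIDDEN-SCALE MECHANISM

### A. DEFINITION AND PRIVACY GUARANTEE

Table 1 defines the parameters, which depend only on $d$ and $\delta$.

**TABLE 1. Parameters, with $\tau\in[0,1]$**

| Symbol | Definition |
|---|---|
| $\rho$ | $\delta^{1/d}$ |
| $a,\ b$ | $\rho/\sqrt{1-\rho^2}$ and $1/\sqrt{1-\rho^2}$, so that $b^2-a^2=1$ |
| $\vartheta$ | $(b-a)^2=\frac{1-\rho}{1+\rho}=\tanh\frac{L}{2d}$ |
| $K,\ \kappa$ | $2\sqrt{d\vartheta}$ and $\sqrt{\vartheta/d}$ |
| $u(\tau)$ | $\sqrt{a^2+\tau}\in[a,b]$ |
| $\psi(\tau)$ | $4(u-a)(b-u)/\vartheta\in[0,1]$ |
| $\omega(\tau)$ | $1/(2(b-a)u)$, a probability density on $[0,1]$ |

**Definition 2 (HSM).** Draw one secret exponential variable $V$ of mean one. With independent $\zeta_k\sim\mathcal N(0,I_d)$, set
$$Z_k=\sigma\sqrt{\frac{1+\kappa V\psi_k}{1+\kappa}}\;\zeta_k,\qquad \psi_k=T\int_{I_k}\psi .$$

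Since $\psi_k\le1$, HSM is admissible at level $\sigma$. The secret changes the variance by a relative amount of order at most $d^{-1/2}$.

**Theorem 1.** *Let both iterations in (3) use HSM noise. Let $m$ cover $s$, and put $\mu^2=\frac1{T\sigma^2}\int_0^1m^2\omega$. Then $X_0\approx_{\varepsilon,\delta}X_0'$ with*
$$\varepsilon=(1+\kappa)\Big(K\mu+\frac{1-\vartheta^2}{2}\mu^2\Big).\tag{4}$$
*In particular, for $q=1$, HSM protects DP-SGD with $\mu=\Delta\sqrt T/\sigma$ in (4).*

*Proof.* See Appendix B2.

For fixed $\delta>0$ and $d\to\infty$, (4) tends to the familiar MA bound $\mu\sqrt{2L}+\mu^2/2$. At $\delta=0$ it equals $2(\sqrt d+1)\mu$.

### B. MA FOR TWO VARIANCES

Theorem 1 rests on the following accountant. Here $w$ is the extra variance given to the second run, and $B$ is a free function used in the analysis.

**Theorem 2.** *Let $S>0$ and $\alpha\in(1,\infty]$. Let $w\ge0$ be continuous on $[0,1]$. Let $B\in C^1[0,1]$ satisfy $B(0)=0$, $B>0$ on $(0,1)$, and*
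$$c:=w+1/\alpha-B'>0\quad\text{on }(0,1].$$
*In (3), take noises $Z_k\sim\mathcal N(0,(S/T)I_d)$ and $Z'_k\sim\mathcal N\big(0,S\int_{I_k}(1+w)\,I_d\big)$, independent across steps. If $m$ covers $s$, then*
$$D_\alpha(X_0\|X_0')\le\int_0^1\frac{m^2}{2Sc}+\frac d8\int_0^1\frac{w^2}{B}.\tag{5}$$

*Proof.* See Appendix B1.

The second term is the price of changing the variance, and it does not depend on $T$. Taking $w=0$ and $B(\tau)=\iota\tau$ with $\iota\downarrow0$ recovers the Gaussian bound of [4].

### C. MECHANISM SELECTION UNDER SUBSAMPLING

All asymptotic statements refer to an arbitrary sequence of parameters with
$$\varepsilon\text{ fixed},\qquad d\to\infty,\qquad \delta\to0\ \ (\delta=0\text{ allowed}),\qquad q^2T\to\infty.\tag{R}$$

**Theorem 3.** *Under (R), for every $\eta>0$, eventually some admissible noise of level $(1+\eta)Kq\Delta\sqrt T/\varepsilon$ protects DP-SGD at $(\varepsilon,\delta)$.*

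*Proof.* See Appendix B3.

The noise is HSM calibrated to $e^{-\varepsilon}\delta$. When this number is below $e^{-d}$, we add weak independent copies of HSM on dyadic blocks of steps. They protect a record that happens to be sampled near the end of training.

### D. COMPUTATIONAL METHOD

**Step 1.** Compute the $\psi_k$, which are elementary integrals.

**Step 2.** Draw $V$ once and run (1) with the Gaussian noise multipliers of Definition 2. The additional blocks of Theorem 3 need $O(\ln T)$ further secrets.

**Step 3.** Release only $x_0$. The secrets and the intermediate iterates must stay hidden.

## V. ANALYSIS OF OPTIMAL MECHANISM

### A. PROBLEM FORMULATION

**Problem 1.** Find the infimum $\sigma_*$ of the levels at which some admissible noise protects DP-SGD at $(\varepsilon,\delta)$.

We assume no density, symmetry or tail condition beyond the second moment. As in [2], the error constraint applies to each step. A constraint on the total alone would allow all the noise to be placed at the last step, which is output perturbation.

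### B. NECESSARY CONDITIONS

A record whose loss is a smoothed distance to a point $z$ pulls the iterates toward $z$. This contracts volume in $d-1$ directions and raises the probability of ending near $z$. Averaging over $z$ gives a bound that uses only second moments of the noise.

**Theorem 4.** *Let $d\ge2$ and $qT\ge1$. Suppose an admissible noise of level $\sigma>0$ protects DP-SGD at $(\varepsilon,\delta)$. Take $\beta\in(0,1)$ with $\beta\ge\delta/(e^\varepsilon-1)$, and compute Table 1 with $\beta$ in place of $\delta$. For every $\eta\in(0,1)$ and every integer $n\ge2/\eta^2$,*
$$\varepsilon+\frac{C_\eta}{n}\ \ge\ \frac{(1-\eta)(d-1)}{T}\sum_{k=1}^T\left[\frac{\sqrt{(1+\eta)(d+\sqrt d)}\;\sigma\,u(k/T)}{q\Delta\sqrt T}+\frac{4n}{1-\rho}\right]^{-1},\tag{6}$$
*where $C_\eta=1+\ln8+\ln(1+1/\eta)$.*

*Proof.* See Appendix B4.

The weight $1/u$ in (6) is the one that appears through $\omega$ in Theorem 1, and the two bounds meet.

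**Theorem 5 (Hyperbolic Tangent Law).** *Under (R),*
$$\sigma_*^2=(1+o(1))\;4d\,\tanh\!\Big(\frac{\ln(1/\delta)}{2d}\Big)\frac{q^2T\Delta^2}{\varepsilon^2}.$$

*Proof.* See Appendix B5.

**Remark 1.** Unconstrained linear losses cannot give this lower bound. Take $q=1$, $\delta=0$ and $Z_k=\sqrt{G/T}\,\zeta_k$, where $G$ is gamma distributed with shape $(d+1)/2$ and scale $2T^2\Delta^2/\varepsilon^2$. Then $\sum_kZ_k$ has density proportional to $\exp(-\varepsilon\|y\|/(T\Delta))$. This protects all such losses with $\sigma^2=(d+1)T\Delta^2/\varepsilon^2$. General convex losses need asymptotically four times as much.

### C. OPTIMALITY OF GM

Let $\sigma_{\rm GM}$ be the infimum of the levels at which independent $\mathcal N(0,\sigma^2I_d)$ noise protects DP-SGD at $(\varepsilon,\delta)$.

**Theorem 6.** *If $\delta=0$, then $\sigma_{\rm GM}=\infty$. Under (R) with $\delta>0$,*
$$\frac{\sigma_{\rm GM}^2}{\sigma_*^2}=(1+o(1))\frac{t}{\tanh t},\qquad t=\frac{\ln(1/\delta)}{2d}.$$
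*Hence, under (R), GM is asymptotically optimal if and only if $\ln(1/\delta)=o(d)$.*

*Proof.* See Appendix B6.

## VI. PERFORMANCE EVALUATION

The numbers here are evaluations of the formulas, not training experiments. When $\ln(1/\delta)/d$ equals $1$, $2$, $4$ and $10$, the limiting ratio $\sigma_*^2/\sigma_{\rm GM}^2$ is $0.92$, $0.76$, $0.48$ and $0.20$.

Table 2 compares the finite-dimensional bounds for full batches. At moderate $\delta$, the factor $1+\kappa$ outweighs the gain. The benefit appears when $\delta$ is very small or zero.

**TABLE 2. Coefficient of $\mu=\Delta\sqrt T/\sigma$ in the bound on $\varepsilon$, for $d=10$**

| $\delta$ | $10^{-5}$ | $10^{-10}$ | $10^{-20}$ | $10^{-40}$ | $0$ |
|---|---|---|---|---|---|
| GM with MA: $\sqrt{2L}$ | 4.80 | 6.79 | 9.60 | 13.57 | $\infty$ |
| HSM: $(1+\kappa)K$ | 5.60 | 7.36 | 8.22 | 8.32 | 8.32 |

For $q=1$ and $\delta=0$, composing independent 1EM steps uses variance $(d+1)T^2\Delta^2/\varepsilon^2$. HSM uses $4(\sqrt d+1)^2T\Delta^2/\varepsilon^2$.

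## VII. CONCLUSION

For the last iterate of stable convex DP-SGD with a constant step size, optimal uncorrelated noise replaces the Gaussian factor $2\ln(1/\delta)$ by $4d\tanh(\ln(1/\delta)/(2d))$ in the limit (R). The benefit of noise design thus depends on the single ratio $\ln(1/\delta)/d$.

We have not determined the exact constant in fixed dimension, or whether noise that is independent across steps can attain the law. Varying step sizes and nonconvex losses are also outside our results.

## APPENDIX. PROOFS OF THE THEORETICAL RESULTS

By scaling, we take $\Delta=1$ throughout.

### A. THREE LEMMAS

Fix $\alpha<\infty$. For $B>0$ and $z\ge0$, say that a pair $(f,g)$ of bounded nonnegative functions satisfies $H(A,B,z)$ if
$$f(x)^p\le\exp\Big(A+\frac{(\|x-y\|-z)_+^2}{2B}\Big)\,g(y)\quad\text{for all }x,y.$$
Let $\mathsf N_v$ denote convolution with $\mathcal N(0,vI_d)$.

**Lemma 1.** *Let $v>0$ and $w\ge0$. If $(f,g)$ satisfies $H(A,B,z)$, then $(\mathsf N_vf,\mathsf N_{v+w}g)$ satisfies*
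$$H\Big(A+\frac{dw^2}{8vB},\ B+w+\frac v\alpha,\ z\Big).$$

*Proof.* Put $v'=v+w$ and $B^+=B+v'-v/p=B+w+v/\alpha$. Let
$$r=\min\{w/v,\ w^2/(4vB)\},\qquad\lambda=(1+r)^{-1/2}.$$
We first check that
$$(\sqrt v-\lambda\sqrt{v'})^2\le B(1-\lambda^2).\tag{7}$$
Multiplied by $1+r$, this reads $(\sqrt{v(1+r)}-\sqrt{v'})^2\le Br$. The left side vanishes if $r=w/v$. Otherwise it is at most $(\sqrt{v'}-\sqrt v)^2\le w^2/(4v)=Br$.

Fix $x,y$. Choose $o$ with $\|o\|\le z$ such that $h=x-y-o$ has norm $(\|x-y\|-z)_+$. For $\zeta\in\mathbb R^d$, set
$$\xi=\zeta+\frac{\sqrt v\,h}{pB^+},\qquad \xi'=\lambda\zeta+\frac{\sqrt{v'}\,h}{B^+}.$$
Then $h+\sqrt v\,\xi-\sqrt{v'}\,\xi'=(B/B^+)h+(\sqrt v-\lambda\sqrt{v'})\zeta$. On expanding the squares below, the terms in $\langle h,\zeta\rangle$ cancel:
$$\frac{\|h+\sqrt v\,\xi-\sqrt{v'}\,\xi'\|^2}{B}+\|\xi'\|^2-p\|\xi\|^2=\frac{\|h\|^2}{B^+}-\Big(p-\lambda^2-\frac{(\sqrt v-\lambda\sqrt{v'})^2}{B}\Big)\|\zeta\|^2 .$$
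By (7), the last bracket is at least $p-1$.

Let $\varphi$ be the standard Gaussian density. Since $(\|x'-y'\|-z)_+\le\|x'-y'-o\|$ for all $x',y'$, the hypothesis yields
$$\big[f(x+\sqrt v\,\xi)\varphi(\xi)\big]^p\le e^{A+\|h\|^2/(2B^+)}\;g(y+\sqrt{v'}\,\xi')\,\varphi(\xi')\;\varphi(\zeta)^{p-1}.$$
Take $p$-th roots, integrate over $\zeta$, and apply Hölder's inequality. This gives
$$(\mathsf N_vf(x))^p\le e^{A+\|h\|^2/(2B^+)}\,\lambda^{-d}\,\mathsf N_{v'}g(y).$$
Finally, $\lambda^{-d}\le e^{dr/2}\le e^{dw^2/(8vB)}$. ∎

**Lemma 2.** *Let $s$ be random. If $P_s\approx_{\varepsilon(s),\delta}Q$ for every $s$, with the same $Q$, then $\mathbb EP_s\approx_{\bar\varepsilon,\delta}Q$ for $\bar\varepsilon=\ln\mathbb Ee^{\varepsilon(s)}$.*

*Proof.* Average the inequalities $e^{-\varepsilon(s)}(Q(O)-\delta)_+\le P_s(O)\le e^{\varepsilon(s)}Q(O)+\delta$, and use $\mathbb Ee^{-\varepsilon(s)}\ge e^{-\bar\varepsilon}$. ∎

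**Lemma 3.** *The parameters of Table 1 have the following properties.*

*(i) $u(\tau)\ge b\sqrt\tau$, and $\omega$ is a decreasing probability density with $\omega(\tau)\le\min\{1/\rho,\tau^{-1/2}\}$.*

*(ii) $K^2\ge\min\{d,L\}$. In particular, $K\to\infty$ under (R).*

*(iii) Under (R), multiplying $\delta$ by a positive constant changes $K$ by a factor $1+o(1)$.*

*Proof.* We have $u^2=a^2+\tau\ge\tau b^2$ and $u\ge a$, while $\omega=(a+b)/(2u)\le b/u$. The substitution $d\tau=2u\,du$ gives $\int\omega=1$. This proves (i). Concavity of $\tanh$ and $4\tanh(1/2)>1$ give (ii). For (iii), use $1\le\tanh t'/\tanh t\le t'/t$ for $t'\ge t>0$. ∎

### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 2

Rescale space so that $S=1$, and first let $\alpha<\infty$. Fix a bounded continuous $f\ge0$ and a number $\iota>0$. Two Gaussians with covariance $\alpha\iota I_d$ and means $x,y$ have $D_\alpha=\|x-y\|^2/(2\iota)$. By (2), the pair $(\mathsf N_{\alpha\iota}f,\mathsf N_{\alpha\iota}f^p)$ therefore satisfies $H(0,\iota,0)$.

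We pull this pair back through steps $1,2,\dots,T$. Divide each $I_k$ into equal subintervals and process them from left to right. Suppose that, on reaching $J=[\tau,\tau^+]$, the pair satisfies $H(A,B(\tau)+\iota,z)$.

*Noise.* Apply Lemma 1 with variance $|J|$ and extra variance $\int_Jw$. The first parameter increases by
$$\frac{d\,(\int_Jw)^2}{8|J|\,(B(\tau)+\iota)}.$$
By the definition of $c$, the second parameter becomes $\tilde B+C$, where $\tilde B=B(\tau^+)+\iota$ and $C=\int_Jc$.

*Shift.* Put $M=\int_Jm$. For every $r\ge0$, Cauchy–Schwarz gives
$$\frac{(r-z)_+^2}{\tilde B+C}\le\frac{(r-z-M)_+^2}{\tilde B}+\frac{M^2}{C},\qquad\frac{M^2}C\le\int_J\frac{m^2}c.$$
At a further cost of $\int_Jm^2/(2c)$ in the first parameter, the other two become $B(\tau^+)+\iota$ and $z+M$.

*Maps.* At the right endpoint of $I_k$, compose the two functions with $\phi_k$ and $\phi_k'$. By (3), this lowers the third parameter by $s_k$. It stays nonnegative because $m$ covers $s$.

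After step $T$, evaluate both functions at the common initial point. Then refine the subdivision, so that the Riemann sums converge to $\int w^2/(B+\iota)\le\int w^2/B$. With $A$ equal to the right side of (5) and $\zeta$ an independent standard Gaussian, we obtain
$$\big(\mathbb Ef(X_0+\sqrt{\alpha\iota}\,\zeta)\big)^p\le e^A\,\mathbb Ef^p(X_0'+\sqrt{\alpha\iota}\,\zeta).$$
Letting $\iota\downarrow0$ gives (2).

For $\alpha=\infty$, apply the result at each finite order with the same $w$ and $B$. This only increases $c$. Then let the order tend to infinity. ∎

#### 2) Proof of Theorem 1

Put $S=T\sigma^2/(1+\kappa)$. For $t>0$ with $tab<1$, choose
$$B=t\,u^2(u-a)(b-u),\qquad w=2t(u-a)(b-u),\qquad 1/\alpha=tab.$$
Since $du/d\tau=1/(2u)$, we have $B'=t[(u-a)(b-u)+(a+b)u/2-u^2]$. Hence
$$c=\frac{t(a+b)u}{2}=\frac{t}{4\vartheta\omega}>0\quad\text{on }(0,1].$$
The two terms in (5) are
$$\int\frac{m^2}{2Sc}=\frac{2(1+\kappa)\vartheta\mu^2}{t},\qquad \frac d8\int\frac{w^2}B=td\int_a^b\frac{(u-a)(b-u)}{u}\,du=\frac{td}2-\frac L\alpha .\tag{8}$$
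Here we used $d\ln(b/a)=L$. When $\delta=0$, we have $a=0$ and $\alpha=\infty$, and $L/\alpha$ is read as $0$. Let $A$ be the sum of the two terms.

Let $P_v$ and $Q_v$ be the output laws given $V=v$. Since $\vartheta=d\kappa^2$, we have $w=\kappa h\psi$ with $h=td\kappa/2$. Thus $P_v$ and $Q_{v+h}$ use the noises of Theorem 2, plus Gaussian noise of the same variance $S\kappa v\int_{I_k}\psi$ in both runs. Condition on this common noise, apply Theorem 2, and average using Jensen's inequality. This gives
$$(\mathbb E_{P_v}f)^p\le e^A\,\mathbb E_{Q_{v+h}}f^p.$$
The density of $V+h$ is at most $e^h$ times that of $V$. Averaging over $V$ therefore gives, for the unconditional laws,
$$D_\alpha(P\|Q)\le A+h=(1+\kappa)\Big(\frac{2\vartheta\mu^2}t+\frac{td}2\Big)-\frac L\alpha.\tag{9}$$
The same bound holds with $P$ and $Q$ exchanged, because (3) is symmetric.

If $\delta=0$, taking the infimum of (9) over $t$ gives (4).

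If $\delta>0$, every $\alpha\in(1,\infty)$ is available. The right side of (9) equals $\alpha A_1+(A_2-L)/\alpha$, where
$$A_1=2(1+\kappa)\vartheta ab\,\mu^2,\qquad A_2=\frac{(1+\kappa)d}{2ab}.$$
We have $A_2\ge L$, since the second quantity in (8) is nonnegative. Conversion to $(\varepsilon,\delta)$ therefore gives
$$\varepsilon\le A_1+(\alpha-1)A_1+\frac{A_2}{\alpha-1}.$$
The infimum over $\alpha$ is $A_1+2\sqrt{A_1A_2}$. This equals (4), because $\vartheta ab=(1-\vartheta^2)/4$.

For full batches, take $m\equiv T$. ∎

#### 3) Proof of Theorem 3

By Lemma 3(iii), we may compute $L$ and Table 1 from $\delta'=e^{-\varepsilon}\delta$. Set $\sigma=(1+\eta)Kq\sqrt T/\varepsilon$, and fix $r>0$ with $46r^{1/4}<\eta/(1+\eta)$.

Use HSM at level $\sigma$. If $L\le d$, let $\mathcal L=\emptyset$. If $L>d$, let $\mathcal L=\{1,\dots,\lceil rT\rceil\}$ and add further noise: on each block $\{2^j,\dots,2^{j+1}-1\}$ contained in $\{1,\dots,T\}$, add an independent HSM with horizon $2^j$, parameter $\delta=0$ and level $r^{1/4}\sigma$. The total noise is admissible at level $\sigma\sqrt{1+\sqrt r}\le(1+\eta)\sigma$. Since $\eta$ is arbitrary, it remains to prove privacy.

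Let $s_k$ be the independent Bernoulli($q$) indicators that the extra record is sampled. Let $Q$ and $P$ be the output laws without and with this record. Let $P^\circ$ be the law when the record is used only at its sampled steps outside $\mathcal L$.

**Step 1: comparing $P^\circ$ with $Q$.** For $s\in\mathbb R^T$, define
$$\Phi(s)=\inf\Big\{\Big(\frac1T\int m^2\omega\Big)^{1/2}:\ m\text{ covers }(s_k1_{k\notin\mathcal L})_k\Big\}.$$
This function is subadditive and positively homogeneous. By Lemma 3(i), $\omega\le\ell^2:=\max\{e,r^{-1/2}\}$ on each $I_k$ with $k\notin\mathcal L$. Taking $m=T|s_k|$ on these intervals and $m=0$ elsewhere gives $\Phi(s)\le\ell\|s\|$. So $\Phi$ is convex and $\ell$-Lipschitz.

To bound its mean, put $M_k=\max_{k\le j\le T}|(s_1+\dots+s_j)/j-q|$. Sample means form a reverse martingale, so Doob's inequality gives $\mathbb EM_k^2\le4q/k$. The function equal to $T(q+M_k)$ on $I_k$ covers $s$, because $M_k$ is nonincreasing. Also $\int_{I_k}\omega\le2/\sqrt{kT}$. Hence
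$$\mathbb E\Phi\le q\sqrt T+\Big(8q\sqrt T\sum_kk^{-3/2}\Big)^{1/2}=(1+o(1))\,q\sqrt T.$$

A convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $y$ with probability at most $e^{-y^2/(2\ell^2)}$ [22, Thm. 6.10]. Thus $Y=\Phi/(q\sqrt T)$ satisfies
$$\mathbb EY\le1+o(1),\qquad\Pr(Y>\mathbb EY+y)\le e^{-q^2Ty^2/(2\ell^2)}.\tag{10}$$

Given $s$, apply Theorem 1 after conditioning on the sampling of the other records and on the block noise. It gives $\approx_{\varepsilon(s),\delta'}$ with
$$\varepsilon(s)=\frac{(1+\kappa)\varepsilon}{1+\eta}\,Y+\frac{\varepsilon^2}{K^2}\,Y^2.$$
Now $\kappa\to0$, $K\to\infty$ and $q^2T\to\infty$. Integrating the tail bound (10) gives $\limsup\mathbb Ee^{\varepsilon(s)}\le e^{\varepsilon/(1+\eta)}$. By Lemma 2,
$$P^\circ\approx_{\varepsilon/(1+\eta)+o(1),\ \delta'}Q.\tag{11}$$
If $\mathcal L=\emptyset$, the proof is complete.

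**Step 2: comparing $P$ with $P^\circ$.** Suppose $L>d$, so that $K\ge\sqrt d$. Consider two sampling patterns that differ only at a step $k\in\mathcal L$. Choose the largest $j$ with $2^{j+1}-1\le k$. Then $2^j>k/4$.

Condition on all randomness except the added noise of block $j$. Just before this block's first noise is added, the two states differ by at most $1$, by stability. All later maps are common to both runs, and the steps after the block are post-processing. Theorem 1 therefore applies to the block with $m\equiv1$. It gives $\approx_{\varepsilon_k,0}$, where
$$\varepsilon_k=\frac{2(\sqrt d+1)}{r^{1/4}\sigma\,2^{j/2}}\le\frac{8\varepsilon}{r^{1/4}q\sqrt{Tk}}.$$
Eventually all $\varepsilon_k\le1$.

Change the steps in $\mathcal L$ one at a time. Apply Lemma 2 to the indicators in $\mathcal L$, and then average over the others. We obtain $P\approx_{\varepsilon',0}P^\circ$ with
$$\varepsilon'=\sum_{k\in\mathcal L}\ln(1-q+qe^{\varepsilon_k})\le2q\sum_{k\in\mathcal L}\varepsilon_k\le46\,r^{1/4}\varepsilon,$$
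where we used $|\mathcal L|\le2rT$ for large $T$.

Combine this with (11). By the choice of $r$, the total privacy loss is eventually below $\varepsilon$. The additive term is at most $e^{\varepsilon'}\delta'\le\delta$. ∎

#### 4) Proof of Theorem 4

**Step 1: the instance.** Use no projection and start at $x_T=0$. For $z\in\mathbb R^d$, take $n$ copies of the Huber loss with
$$\nabla F_z(x)=\frac{x-z}{\max\{\|x-z\|,\,2n\}}.$$
This loss is convex, $1$-Lipschitz and $1/(2n)$-smooth. Every dataset of at most $n$ copies is therefore stable. Let $P_z$ be the output law with $n$ copies and $P_\emptyset$ the law with none. Group privacy gives
$$P_z(O)\le e^{n\varepsilon}\big(P_\emptyset(O)+\beta\big).\tag{12}$$

Let $N_k\sim\mathrm{Bin}(n,q)$ count the copies sampled at step $k$. Put $N=\sum_kN_k$ and $Y_k=Z_1+\dots+Z_k$. The centered iterates $y_k=x_k-z$ satisfy $y_T=-z$ and
$$y_{k-1}=G_k(y_k)-Z_k,\qquad G_k(y)=\Big(1-\frac{N_k}{\max\{\|y\|,2n\}}\Big)y.$$
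Each $G_k$ is a bi-Lipschitz bijection that moves points by at most $N_k$. Almost everywhere, its derivative has $d-1$ tangential eigenvalues $1-N_k/\max\{\|y\|,2n\}$ and a radial eigenvalue in $(0,1]$.

Given the noise and the batches, we may thus regard each $y_k$ as a function of $y_0$. We have $\|y_k-y_0-Y_k\|\le N$. The Jacobian determinant of $y_0\mapsto y_T$ is at least $e^\Lambda$, where
$$\Lambda=(d-1)\sum_{k=1}^T\frac{N_k}{\|y_k\|+2n}.$$

**Step 2: integrating over $z$.** Fix $r>0$, and let $V_r$ be the volume of a ball of radius $r$. Apply (12) to $O=\{\|x_0-z\|\le r\}$ and integrate over $\|z\|\le r/\rho$. By Fubini's theorem, the right side is at most
$$e^{n\varepsilon}(V_r+\beta\rho^{-d}V_r)=2e^{n\varepsilon}V_r.$$
On the left, change variables from $z=-y_T$ to $y_0$. Let $U$ be uniform on the unit ball and independent of everything else. With $y_0=rU$, we get
$$\mathbb E\big[e^\Lambda\,1\{\|y_T\|\le r/\rho\}\big]\le2e^{n\varepsilon}\quad\text{for every }r>0.\tag{13}$$

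**Step 3: adapting the radius to the noise.** Put $R^2=dT\sigma^2$. Admissibility gives $\mathbb E\|Y_k\|^2\le R^2k/T$. Define
$$J=1+\Big\lfloor\frac{\|Y_T\|^2}{\eta R^2}\Big\rfloor,\qquad R_j=R\sqrt{j\eta},\qquad M=2nqT,\qquad r_j=aR_j+\frac{\rho M}{1-\rho}.$$
Then $\|Y_T\|\le R_J$ and $\mathbb ER_J^2\le(1+\eta)R^2$. Since $J$ is a positive integer of mean at most $1+1/\eta$, its entropy is at most $1+\ln(1+1/\eta)$.

Define a new law, with expectation $\tilde{\mathbb E}$, by two changes:

- condition the batches on $|N-nqT|\le\eta nqT$;
- replace $U$ by $-U$ whenever $\langle U,Y_T\rangle>0$.

The conditioning event has probability at least $1/2$ by Chebyshev's inequality. So the new law has density at most $4$ with respect to the old one. The noise keeps its law, and the batches stay independent of the noise and $U$. By exchangeability, $\tilde{\mathbb E}N_k\ge(1-\eta)nq$.

Under the new law, on $\{J=j\}$ and with $y_0=r_jU$,
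$$\|y_T\|\le\sqrt{r_j^2+R_j^2}+M\le bR_j+\frac M{1-\rho}=\frac{r_j}\rho .$$
Therefore (13) gives $\Pr(J=j)\,\tilde{\mathbb E}[e^\Lambda\mid J=j]\le8e^{n\varepsilon}$. Apply Jensen's inequality and average over $j$, using the entropy bound. With $y_0=r_JU$, this yields
$$\tilde{\mathbb E}\Lambda\le n\varepsilon+C_\eta.\tag{14}$$

**Step 4: bounding $\tilde{\mathbb E}\Lambda$ from below.** Since $N\le M$ and $2n\le M$,
$$\|y_k\|+2n\le\|aR_JU+Y_k\|+\frac{2M}{1-\rho}.$$
Given the noise, $|\langle U,Y_k\rangle|$ has mean at most $\|Y_k\|/\sqrt d$, and the sign change does not affect it. Consequently,
$$\tilde{\mathbb E}\|aR_JU+Y_k\|^2\le(1+d^{-1/2})\,\mathbb E\big[a^2R_J^2+\|Y_k\|^2\big]\le(1+d^{-1/2})(1+\eta)R^2\,u(k/T)^2.$$
Independence of the batches and Jensen's inequality now give
$$\tilde{\mathbb E}\Lambda\ge\sum_{k=1}^T\frac{(d-1)(1-\eta)nq}{\sqrt{(1+d^{-1/2})(1+\eta)}\,R\,u(k/T)+4nqT/(1-\rho)}.$$
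Combine this with (14) and divide by $n$ to obtain (6). ∎

#### 5) Proof of Theorem 5

Theorem 3 gives the upper bound.

For the lower bound, take $\beta=\delta/(e^\varepsilon-1)$ if $\delta>0$, and $\beta=e^{-d^2}$ if $\delta=0$. Computing Table 1 from $\beta$ changes $K$ by a factor $1+o(1)$. This follows from Lemma 3(iii) in the first case and from $\tanh(d/2)\to1$ in the second.

Suppose that, along a subsequence, some admissible noise of level $\sigma=\chi Kq\sqrt T/\varepsilon$ protects DP-SGD, where $\chi>0$ is fixed. We show that $\chi\ge1$. This suffices, because a noise admissible at one level is admissible at every larger level.

Fix $\eta<1/4$ and $n\ge2/\eta^2$. Since $K=2\sqrt d(b-a)$ and $1/(1-\rho)=b/(b-a)$, the bracket in (6) equals
$$\frac{2\chi d(b-a)}\varepsilon\Big[\sqrt{(1+\eta)(1+d^{-1/2})}\;u(k/T)+\frac{8n\varepsilon}{\chi K^2}\,b\Big].$$
For $k\ge\eta T$, Lemma 3(i) gives $b\le u(k/T)/\sqrt\eta$. Since $K\to\infty$, the second term is $o(1)\,u(k/T)$, uniformly in these $k$. Keeping only these terms of (6), we obtain
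$$\varepsilon+\frac{C_\eta}n\ge(1-o(1))\,\frac{1-\eta}{\sqrt{1+\eta}}\cdot\frac\varepsilon\chi\cdot\frac1T\sum_{k\ge\eta T}\omega(k/T).$$
By Lemma 3(i), the last factor is at least $\int_{\eta+1/T}^1\omega\ge1-2\sqrt{\eta+1/T}$. Pass to the limit along the subsequence, then let $n\to\infty$, and finally let $\eta\to0$. This gives $\chi\ge1$. ∎

#### 6) Proof of Theorem 6

For $\delta>0$, it suffices by Theorem 5 to show that $\sigma_{\rm GM}=(1+o(1))\sqrt{2L}\,q\sqrt T/\varepsilon$.

*Upper bound.* Theorem 2 with $w=0$ gives $D_\alpha\le\alpha\mu^2/2$, where $\mu^2=\int m^2/(T\sigma^2)$. Hence the privacy loss given the sampling pattern is at most $\sqrt{2L}\,\mu+\mu^2/2$. Step 1 of the proof of Theorem 3 now applies with $\omega\equiv1$, $\mathcal L=\emptyset$, $\kappa=0$, and $\sqrt{2L}$ in place of $K$.

*Lower bound.* Start at the origin with no projection. Compare the empty dataset with one record whose loss is minus the first coordinate. The first output coordinate is $\mathcal N(0,T\sigma^2)$ in the first case. In the second, it is shifted by an independent $N\sim\mathrm{Bin}(T,q)$.

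Let $\Psi$ be the standard Gaussian upper tail. It satisfies $\Psi(y-\mu)\ge e^{\mu y-\mu^2/2}\Psi(y)$ for $\mu\ge0$. Fix $\eta\in(0,1)$, and apply DP to the event that the coordinate exceeds $y\sigma\sqrt T$. For any $0<\mu\le(1-\eta)q\sqrt T/\sigma$,
$$\Pr\big(N\ge(1-\eta)qT\big)\,e^{\mu y-\mu^2/2}\le e^\varepsilon+\delta/\Psi(y).$$
If $\delta=0$, letting $y\to\infty$ gives a contradiction, so $\sigma_{\rm GM}=\infty$.

Otherwise take $y=\sqrt{2(1-\eta)L}$ and $\mu=\min\{(1-\eta)q\sqrt T/\sigma,\ 2\varepsilon/y\}$. Under (R), the probability on the left tends to $1$, while $\mu\to0$ and $\delta/\Psi(y)\to0$. Hence $\mu y\le\varepsilon+o(1)$. The minimum defining $\mu$ is then eventually its first term, so
$$\sigma\ge(1-o(1))(1-\eta)^{3/2}\sqrt{2L}\,q\sqrt T/\varepsilon.$$
Letting $\eta\to0$ completes the proof. ∎
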